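\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\numberwithin{definition}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tO}{\widetilde O}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{Phase Retrieval From Deterministic Frames Via Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovery guarantees for phase retrieval with a nearly linear number of measurements have relied on measurement vectors that are random or specially constructed. We prove guarantees for an arbitrary deterministic tight frame, real or complex. It suffices that the redundancy is polylogarithmic, the coherence is inverse polylogarithmic, and the entrywise squares of the Gram matrix have a spectral gap. A reweighted Wirtinger flow (RWF) then converges geometrically to all but a polynomially small fraction of signals. Moreover, PhaseLift exactly recovers any flat signal after a small Gaussian perturbation. The gap is necessary for stability. Hence, among incoherent redundant tight frames, every frame that determines typical signals stably also allows them to be computed efficiently.\\
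$\mathbf{keywords}$:~~Phase retrieval~~Wirtinger flow~~Deterministic frames~~Spectral gap~~Smoothed analysis
\end{abstract}

\section{Introduction}
\subsection{Phase retrieval problem}
Let $\F$ be $\R$ or $\C$. Phase retrieval asks for $x\in\F^n$, up to a unimodular factor, given the intensities
\begin{equation}
y_i=|a_i^*x|^2,\qquad i=1,\dots,m.
\end{equation}
In an experiment the vectors $a_i$ are fixed by the instrument. One would therefore like to inspect the given vectors and decide whether an efficient algorithm will succeed. Success for every signal is too much to ask of many natural systems, because special signals collide. We ask instead for recovery of a typical signal, or of a given signal after a small random perturbation.

\subsection{Prior art}
For independent Gaussian vectors, PhaseLift \cite{CSV,DH}, Wirtinger flow \cite{WF} and its truncated version \cite{TWF} succeed with a linear or nearly linear number of measurements. Yuan and Wang \cite{YW} proposed RWF, which weights each equation by the reciprocal of its regularized residual. Their convergence theorem concerns random vectors, and it assumes that an iterate has reached the region where \emph{every} residual is below $0.1$. Entrywise control of this kind is usually obtained by leaving out one independent measurement \cite{MWCC}.

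The theory for structured measurements also draws them at random. Random masks are treated in \cite{CDP}, and at the optimal sampling rate in \cite{HL}. Random samples from spherical designs are treated in \cite{GKK}. The closest earlier results are two average-case ones. Kimmel and Liu \cite{KL} recover non-spiky signals approximately, from independent samples of a 2-design. Dudeja and Bakhshizadeh \cite{DB} take a Gaussian signal and a randomly subsampled Hadamard matrix, and describe a bounded number of linearized iterations; see also \cite{DLS}.

For deterministic vectors, 2-designs allow linear inversion with about $n^2$ measurements \cite{BBCE}. Particular frames of linear size recover all signals, but they are engineered for the purpose \cite{Kech}, as is the polarization design of \cite{ABFM}. The deterministic condition of \cite{YY} is a concentration bound over all signals, which itself has to be proved for the frame at hand. In sparse recovery, a deterministic incoherent dictionary recovers random signals \cite{Tropp}. We know of no earlier counterpart for phase retrieval with a nearly linear number of measurements.

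Spectral gaps have appeared in related roles. They govern polarization \cite{ABFM} and the stability of Gabor phase retrieval \cite{GR}. The gap of the squared Gram matrix is used for frame scaling in \cite{KLR}.

\subsection{Results in this paper}
We attach two easily computed numbers to a tight frame, a gap $\delta$ and an incoherence $\nu$. Suppose that $\nu$ is below a fixed power of $\delta/\log m$.
\begin{itemize}
\item For a Gaussian signal, the spectral initialization is accurate in every single measurement, and a clipped RWF converges geometrically from it (Theorem \ref{rwf}). The whole algorithm uses a number of matrix-vector products that is logarithmic when $\delta$ is constant.
\item For a flat signal with a small Gaussian perturbation, PhaseLift is exact (Theorem \ref{smooth}). This is a smoothed analysis in the sense of \cite{ST}, in which only the signal is perturbed.
\item The gap cannot be dispensed with: without it, most signals are unstable (Theorem \ref{conv}).
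\end{itemize}

Section 2 states the algorithm and the theorems. Section 3 checks their hypotheses for explicit frames, and Section 4 concludes. The proofs are in the Appendix.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm. We put $\dist(z,x)=\min_{|\zeta|=1}|z-\zeta x|$, with $\zeta\in\F$. The letters $C,C_0$ denote absolute constants, and $n\ge2$.

\section{Reweighting for Deterministic Frames}
\subsection{Two parameters of a frame}
Let $a_1,\dots,a_m\in\F^n$ be unit vectors and $\omega_i\ge0$ weights such that
\begin{equation}\label{tight}
\sum_i\omega_ia_ia_i^*=I.
\end{equation}
For example, $L$ orthonormal bases satisfy this with $\omega_i=1/L$. Put $G_{ij}=a_i^*a_j$. Then $\sum_i\omega_i=n$ and $\sum_j\omega_j|G_{ij}|^2=1$. Consider the positive semidefinite matrices
\[
K=\big(\sqrt{\omega_i\omega_j}\,|G_{ij}|^2\big),\qquad K'=\big(\sqrt{\omega_i\omega_j}\,G_{ij}^2\big),
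\]
with eigenvalues listed in decreasing order. The matrix $K$ is the symmetrized transition matrix of a reversible Markov chain, so $\lambda_1(K)=1$.

\begin{definition}
Let $\delta_1=1-\lambda_2(K)$ and $\delta_2=1-\lambda_1(K')$. The \emph{gap} is $\delta=\delta_1$ if $\F=\R$, and $\delta=\min(\delta_1,\delta_2)$ if $\F=\C$. The \emph{incoherence} is
\[
\nu=\max_i\sum_j\omega_j|G_{ij}|^3 .
\]
\end{definition}

For equal weights, $\nu\le n/m+\max_{i\ne j}|G_{ij}|$. Our only hypothesis on the frame, for a parameter $B\ge1$, is
\begin{equation}\label{hyp}
\nu\le\Lambda^{-C_0},\qquad \Lambda=\frac{B\log(4m)}{\delta},
\end{equation}
where $C_0$ is a sufficiently large absolute constant.

It is convenient to identify $\F^n$ with $\R^N$, where $N=dn$ and $d=\dim_\R\F$. Inner products $\langle\cdot,\cdot\rangle$ are real from now on. Let $A_i:\R^N\to\R^d$ be the map $z\mapsto a_i^*z$, and let $P_i=A_i^\top A_i$. Let $J$ be multiplication by $\sqrt{-1}$, with $J=0$ if $\F=\R$. We always write $g\sim\mathcal N(0,I_N)$. On real $N\times N$ matrices define
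\[
\Phi(M)=\sum_i\omega_iP_iMP_i .
\]
By Lemma \ref{phi}, $1-\delta$ is the norm of $\Phi$ on $\{I,J\}^\perp$. So $\delta$ is concave and $\nu$ is convex in $\omega$. For given vectors, suitable weights can thus be sought by semidefinite programming.

\subsection{Algorithm of RWF}
We use the iteration of \cite{YW}, with the frame weights $\omega_i$ and two safeguards. Each measurement is clipped to a small disc around its initial value, and the global phase is held fixed.

\medskip\noindent\textbf{Algorithm 1 (clipped RWF).}
\begin{enumerate}
\item Let $z_0$ be a top eigenvector of $Y=\sum_i\omega_iy_ia_ia_i^*$, with $|z_0|^2=\sum_i\omega_iy_i$. Let $\mathcal P_0$ be the orthogonal projection onto $(Jz_0)^\perp$, and let $\tau=10^{-4}\delta/\log(4m)$.
\item For $z\in\F^n$, let $\hat u_i(z)$ be the point of $\{u\in\F:|u-a_i^*z_0|\le\tau\}$ nearest to $a_i^*z$. Put
\[
r_i(z)=|a_i^*z|^2-y_i-|a_i^*z-\hat u_i(z)|^2 .
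\]
\item For $t=0,1,\dots$, choose any weights $W_i^t\in[1,2]$ and set
\[
z_{t+1}=z_t-\frac1{20}\,\mathcal P_0\sum_i\omega_iW_i^t\,r_i(z_t)\,\hat u_i(z_t)\,a_i .
\]
\end{enumerate}
Where no clipping occurs, the sum is the usual weighted Wirtinger gradient.

\subsection{Convergence of RWF}
The main step is an entrywise bound for the initialization.

\begin{lemma}\label{init}
Assume \eqref{tight} and \eqref{hyp} with $B=1$, and let $x=g$. With probability at least $1-m^{-20}$, if the phase of $z_0$ is chosen so that $z_0^*x>0$, then
\[
\max_i|a_i^*(z_0-x)|\le\Lambda^C\nu^{1/6}\le\tau .
\]
\end{lemma}

\begin{theorem}\label{rwf}
Assume \eqref{tight} and \eqref{hyp} with $B=1$, and let $x=g$. With probability at least $1-m^{-10}$, for all choices of the weights $W_i^t$,
\[
\dist(z_t,x)\le(1-\delta/30)^t\,|x|,\qquad t=0,1,\dots
\]
\end{theorem}

On this event $\big||\hat u_i(z)|^2-y_i\big|<0.1$ for all $i$ and $z$. In particular, $z_0$ already lies in the region assumed in \cite{YW}. The weights $1/(\big||\hat u_i|^2-y_i\big|+0.9)$, evaluated at any earlier iterate, lie in $[1,10/9]$ and are therefore allowed.

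The proof shows that $Y$ has a relative eigenvalue gap of order $\delta$. Including the power method, accuracy $\varepsilon$ costs $O(\delta^{-1}\log(m/\varepsilon))$ products with the measurement matrix and its adjoint.

\subsection{Smoothed signals}
We now let the signal have an arbitrary mean $x_0$, unknown to the algorithm and possibly much larger than the noise.

\begin{definition}
A vector $x_0$ is \emph{$B$-flat} if, for every $i$ and every unit vector $\alpha$ in the range of $P_i$,
\[
|a_i^*x_0|\le B\qquad\text{and}\qquad\|\Phi(\alpha x_0^\top)\|_F\le2B\sqrt\nu .
\]
\end{definition}

For all frames in Section 3, the second condition follows from the first.

\begin{theorem}\label{smooth}
Assume \eqref{tight} and \eqref{hyp}. Let $x_0$ be $B$-flat and $x=x_0+g$. With probability at least $1-m^{-10}$, there are real weights $|\xi_i|\le\Lambda^C$ such that $\Omega=\sum_i\omega_i\xi_ia_ia_i^*$ satisfies
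\begin{equation}\label{cert}
\Omega x=0,\qquad\Omega\succeq\frac{\delta}{40B^2}\Big(I-\frac{xx^*}{|x|^2}\Big).
\end{equation}
Consequently, $xx^*$ is the only solution of the PhaseLift program
\[
X\succeq0,\qquad a_i^*Xa_i=y_i\quad(i=1,\dots,m).
\]
More generally, if $X\succeq0$ and $\sum_i\omega_i|a_i^*Xa_i-y_i|\le\eta|x|^2$ with $\eta\le1$, then $\|X-xx^*\|_F\le\Lambda^C\sqrt\eta\,|x|^2$.
\end{theorem}

After rescaling, the perturbation has relative size $1/B$, and it costs a factor polynomial in $B$ in the redundancy.

Theorem \ref{smooth} also relaxes isotropy. If $I\preceq\Sigma\preceq b^2I$, then $\mathcal N(0,\Sigma)$ is the law of $x_0+g$ for an independent Gaussian $x_0$. By \eqref{third}, this $x_0$ is $Cb\sqrt{\log m}$-flat with high probability. PhaseLift is invariant under linear changes of variables. So frames that satisfy \eqref{tight} and \eqref{hyp} only after a well-conditioned change of variables are covered as well.

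\subsection{Necessity of the gap}
Call $x$ \emph{$\kappa$-stable}, where $0<\kappa\le1$, if
\[
\sum_i\omega_i\big(|a_i^*z|-|a_i^*x|\big)^2\ge\kappa\dist(z,x)^2\qquad\text{for all }z\in\F^n .
\]

\begin{theorem}\label{conv}
Assume \eqref{tight} and $n\ge C$. If $g$ is $\kappa$-stable with probability at least $1/2$, then $\delta\ge\kappa^3/C$.
\end{theorem}

Since $\nu\ge n^{-1/2}$ (Section 5.1), Theorems \ref{rwf} and \ref{conv} give a statement with no spectral hypothesis.

\begin{corollary}
Assume \eqref{tight} and $\nu\le(\kappa/\log(4m))^C$. If $g$ is $\kappa$-stable with probability at least $1/2$, then Algorithm 1 converges to $g$, up to phase, at rate $1-\kappa^3/C$ with probability at least $1-m^{-10}$.
\end{corollary}

\section{Testing explicit frames}
If $1-\delta\le\nu$, the first flatness condition implies the second. Indeed, Lemma \ref{phi} and $\nu\ge 1/N$ give
\[
\|\Phi(\alpha x_0^\top)\|_F^2\le\frac{|A_ix_0|^2}{N}+(1-\delta)\sum_j\omega_j|G_{ij}|^2|A_jx_0|^2\le2\nu B^2 .
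\]

\paragraph{Chirp masks.}
Let $n$ be an odd prime and $e(t)=\exp(2\pi\sqrt{-1}\,t/n)$. Take \emph{any} $L$ distinct rates $l\in\mathbb Z_n$, and let
\[
a_{l,k}(t)=n^{-1/2}e(lt^2+kt),\qquad k,t\in\mathbb Z_n .
\]
These are coded diffraction patterns with quadratic phase masks, a discrete model of defocus.

The $L$ bases are mutually unbiased. Hence $\nu=1/L+(1-1/L)n^{-1/2}$ and $\lambda_2(K)=1/L$. The span of the vectors $a_{l,k}\otimes a_{l,k}$, for fixed $l$, has the orthonormal basis
\[
f_{l,s}=n^{-1/2}\sum_te\big(lt^2+l(s-t)^2\big)\,\mathbf e_t\otimes\mathbf e_{s-t},\qquad s\in\mathbb Z_n .
\]
Vectors with different $s$ are orthogonal. For $l\ne l'$, a Gauss sum gives $|f_{l,s}^*f_{l',s}|=n^{-1/2}$. Gershgorin's theorem yields $\lambda_1(K')\le\nu$, so $1-\delta\le\nu$.

Thus any $L\ge\log^Cn$ chirp masks satisfy Theorem \ref{rwf}, with total cost $O(nL\log n\log(n/\varepsilon))$. Any $L\ge(B\log n)^C$ of them satisfy Theorem \ref{smooth}.

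This example also shows the limits of Theorem \ref{smooth}. For every unused rate $l_0$, the signal $x_0(t)=B\,e(l_0t^2)$ has all intensities equal to $B^2$. So the perturbation is needed. For $x=x_0+g$, put $\bar y=|x|^2/n$. The matrix $\bar yI+\sum_i(y_i-\bar y)a_ia_i^*$ matches the data, and it is positive definite with high probability once $B\ge CL\sqrt{\log m}$. So polynomial dependence on $B$ is needed too.

\paragraph{Real equiangular tight frames.}
Here $K$ is a multiple of the identity plus a multiple of the all-ones matrix. This gives $1-\delta\le n/m\le\nu\le n/m+n^{-1/2}$. Every such frame with $m\ge n\log^Cn$ satisfies Theorem \ref{rwf}.

\paragraph{Single-qubit measurements.}
Let $n=2^k$. Each word in $\{X,Y,Z\}^k$ specifies a product of Pauli eigenbases. Take $L$ words at mutual Hamming distance at least $h$, such that each letter has frequency at least $1/4$ at each position. Then $\nu\le1/L+2^{-h/2}$.

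For Pauli strings $\sigma$, the maps $z\mapsto\sigma z$ and $z\mapsto\sigma\bar z$, together with their multiples by $J$, form an eigenbasis of $\Phi$. At one position, the letter $b$ acts on them by $\sigma\mapsto\frac12(\sigma+b\sigma b)$ and $\sigma\mapsto\frac12(\sigma+b\sigma\bar b)$ respectively. Each of these keeps or annihilates $\sigma$. Some letter annihilates it, except for $\sigma=I$ in the linear case. Hence $\delta\ge1/4$.

Theorem \ref{rwf} therefore applies when $L\ge k^C$ and $h\ge C\log k$. The eigenvectors above permute the frame up to phases, so \eqref{third} shows that the second flatness condition again follows from the first. Here $\lambda_2(K)\ge1/3$, so it matters that $\delta$ need not be close to $1$.

\section{Conclusion}
For incoherent redundant tight frames, randomness of the signal can replace randomness of the measurements. The only further requirement is a spectral gap, which stability forces anyway. The exponent $C_0$ is large and has not been optimized, so the results do not reach the linear sample sizes of Gaussian or specially designed frames. We do not know whether constant redundancy suffices, or whether smoothed signals can be recovered in nearly linear time.

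\section{Appendix}
\subsection{Preliminaries}
Sections 5.1--5.4 assume \eqref{hyp}. Put
\[
p=100\log(4m),\qquad\theta=\nu^{1/6}.
\]
We write $X\lesssim Y$ or $X=\tO(Y)$ if $|X|\le\Lambda^CY$ with $C$ independent of $C_0$. Thus $p$, $B$, $1/\delta$ and absolute constants are all $\lesssim1$. For large $C_0$, a quantity $\tO(\theta)$ is below any prescribed power of $1/\Lambda$. H\"older's inequality gives $1=\sum_j\omega_j|G_{ij}|^2\le\nu^{2/3}n^{1/3}$. So $m\ge n\ge\nu^{-2}$ is large.

``With high probability'' (whp) means with probability $1-O(m^{-50})$. By Markov's inequality, any $m^3$ random variables are whp all bounded by $e$ times their $L^p$ norms.

For an array $s=(s_i)_{i\le m}$, let $\|s\|_\omega^2=\sum_i\omega_i|s_i|^2$ and $\|s\|_\infty=\max_i|s_i|$. The map $Az=(A_iz)_i$ is an isometry for $\|\cdot\|_\omega$, with adjoint $A^*s=\sum_i\omega_iA_i^\top s_i$. Also $\|A_iA_j^\top\|=|G_{ij}|$. We write $\gamma=Ag$. Each $\gamma_i$ is a standard Gaussian vector in $\R^d$.

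We use three known inequalities.
\begin{itemize}
\item[(G1)] (Hypercontractivity.) A polynomial $f(g)$ of degree at most $q$, with values in a Euclidean space, satisfies $\|f\|_{L^r}\le(r-1)^{q/2}\|f\|_{L^2}$ for $r\ge2$. Interpolating between $L^p$ and $L^{2p}$ gives $\|f\|_{L^{p+1/q}}\le(2p)^{1/p}\|f\|_{L^p}\le2\|f\|_{L^p}$.
\item[(G2)] (\cite{Pisier}.) A locally Lipschitz $f$ with values in a Euclidean space satisfies $\|f-\E f\|_{L^p}\le C\sqrt p\,\big\|\|\nabla f\|_F\big\|_{L^p}$.
\item[(G3)] Let $F$ be a matrix of dimensions at most $4m^2$, with entries $F_{ab}=\sum_c\T_{abc}g_c$ or $F_{ab}=\sum_{c,e}\T_{abce}g_cg_e$. A \emph{flattening} of $\T$ is a matrix obtained by splitting its indices into a row group containing $a$ and a column group containing $b$. If all flattenings have norm at most $\varsigma$, then $\|F-\E F\|\lesssim\varsigma$ whp.
\end{itemize}
For decoupled chaoses, (G3) is the iterated noncommutative Khintchine inequality of Haagerup and Pisier \cite[Theorem 2.4]{BLNH}, combined with the equivalence of moments of Gaussian chaos \cite{LT}. In the quadratic case, take an independent copy $g'$. Then $F(g)-F(g')$ is a sum of two decoupled chaoses in $(g\pm g')/\sqrt2$, so (G3) follows by Jensen's inequality.

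\begin{lemma}\label{phi}
The map $\Phi$ is self-adjoint and positive semidefinite for the Frobenius inner product, and it commutes with transposition. It fixes $I$ and $J$, and has norm $1-\delta$ on $\{I,J\}^\perp$. It is also a contraction for the operator norm.
\end{lemma}
\begin{proof}
We have $\langle M,\Phi M\rangle=\sum_i\omega_i\|A_iMA_i^\top\|_F^2$ and $\Phi(M)=A^*\operatorname{diag}(A_iMA_i^\top)A$. Only the value $1-\delta$ remains to be checked. On $\F$-linear maps, $\Phi$ is $U\mapsto\sum_i\omega_i(a_i^*Ua_i)a_ia_i^*$, which has the nonzero spectrum of $K$. If $\F=\C$, the orthogonal complement consists of the maps $z\mapsto V\bar z$. There $\Phi$ is $V\mapsto\sum_i\omega_i(a_i^*V\bar a_i)a_ia_i^\top$, which has the nonzero spectrum of $K'$.
\end{proof}

Let $(M_l)$ be an orthonormal eigenbasis of $\Phi$, with eigenvalues $\lambda_l$. The sum $\sum_l\Phi(M_l)\Phi(M_l)^\top$ does not depend on the orthonormal basis. Computing it with matrix units gives
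\begin{equation}\label{third}
\sum_l\lambda_l^2M_lM_l^\top=\sum_{i,j}\omega_i\omega_j\tr(P_iP_j)P_iP_j\preceq2\nu I .
\end{equation}
The inequality follows from the Schur test, since the quadratic form at $v$ is at most $d\sum_{i,j}\omega_i\omega_j|G_{ij}|^3|A_iv||A_jv|$.

Let $\mathcal M$ be the span of the $M_l$ with $\lambda_l>\theta^2$, and let $\Pi$ be the orthogonal projection onto $\mathcal M$. From now on, $l$ runs over these indices only. Call a deterministic sequence $(\alpha_i)$ \emph{local} if each $\alpha_i$ lies in the range of $P_i$ and $|\alpha_i|\le1$.

\begin{lemma}\label{local}
Let $\alpha^1,\alpha^2,\alpha^3$ be local. Put $Q_i=\alpha_i^1\alpha_i^{2\top}$ and $\hat Q_i=\Pi Q_i$. Let $t_i$ be vectors in any Euclidean space, with $\|t\|_\omega\le1$.
\begin{enumerate}
\item[(a)] The norm $\|\sum_i\omega_it_i\otimes Z_i\|_F$ is at most $1$ for $Z_i=\alpha_i^1$, $Q_i$ or $\hat Q_i$. It is at most $\theta$ for $Z_i=Q_i-\hat Q_i$, and at most $\sqrt\nu$ for $Z_i=\alpha_i^1\otimes\alpha_i^2\otimes\alpha_i^3$.
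\item[(b)] $\sum_i\omega_i\hat Q_i\hat Q_i^\top\preceq\sum_lM_lM_l^\top=\sum_lM_l^\top M_l\preceq2\theta^2I$.
\item[(c)] $\|\hat Q_i\|_F\le\theta$ for every $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) it suffices to treat scalar $t_i$. The last bound is the Schur test. The others are dual to
\[
\sum_i\omega_i\langle\alpha_i^1,v\rangle^2\le|v|^2,\qquad\sum_i\omega_i\langle Q_i,M\rangle^2\le\langle M,\Phi M\rangle .
\]
In (b), the equality holds because $\mathcal M$ is closed under transposition, and the last inequality follows from \eqref{third}. For the first inequality,
\[
\sum_i\omega_i|\hat Q_i^\top v|^2=\sum_{b,i}\omega_i\langle Q_i,\Pi(v\mathbf e_b^\top)\rangle^2\le\sum_b\|\Pi(v\mathbf e_b^\top)\|_F^2=\sum_l|M_l^\top v|^2 .
\]
For (c), $\theta^2\|\hat Q_i\|_F^2\le\langle Q_i,\Phi Q_i\rangle\le\sum_j\omega_j|G_{ij}|^4\le\theta^6$.
\end{proof}

\subsection{Proof of the curvature conditions}
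For $h\in\R^N$, put $M_h=\Pi(hg^\top)$. The next lemma shows that weighted quadratic forms see the dependence of $h$ on $g$ only through $M_h$.

\begin{lemma}\label{struct}
Fix local sequences $\alpha^1,\dots,\alpha^4$ and a $B$-flat $x_0$. Suppressing the index $i$, write $h^r=\langle\alpha_i^r,h\rangle$, $g^r=\langle\alpha_i^r,g\rangle$ and $M^{rs}=\langle\alpha_i^r,M_h\alpha_i^s\rangle$. Whp, for all unit vectors $h$ and all $M,M'\in\mathcal M$ of unit Frobenius norm,
\begin{align}
\sum_i\omega_ih^1h^2g^3&=\sum_i\omega_i(M^{13}h^2+h^1M^{23})+\tO(\theta),\label{s1}\\
\sum_i\omega_ih^1h^2(g^3g^4-\E g^3g^4)&=\sum_i\omega_i(M^{13}M^{24}+M^{14}M^{23})+\tO(\theta),\label{s2}\\
|Mg|^2&=1+\tO(\theta),\label{s3}\\
\langle M'g,\Phi(M)x_0\rangle&=\tO(\theta).\label{s4}
\end{align}
\end{lemma}
\begin{proof}
We apply (G3) four times. Let $\hat Q^{rs}=\Pi(\alpha_i^r\alpha_i^{s\top})$, so that $M^{rs}=\langle\hat Q^{rs},hg^\top\rangle$. Superscripts also indicate the tensor slots that a factor occupies.

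\emph{Proof of \eqref{s1}.} Put
\[
\T=\sum_i\omega_i\alpha^1\otimes\alpha^2\otimes\alpha^3,\qquad\T'=\sum_i\omega_i\hat Q^{13}\otimes\alpha^2,\qquad\T''=\sum_i\omega_i\alpha^1\otimes\hat Q^{23}.
\]
The error in \eqref{s1} is $(\T-\T'-\T'')(h,h,g)$. In the flattening $(13|2)$, $\T-\T'$ has norm at most $\theta$ by Lemma \ref{local}(a). The tensor $\T''$ sends a unit vector $v$ in slot 2 to $\sum_i\omega_i\alpha^1\otimes\hat Q^{23\top}v$. This has norm at most $\sqrt2\theta$ by Lemma \ref{local}(a),(b). The flattening $(1|23)$ is symmetric to this one.

\emph{Proof of \eqref{s2}.} Put
\[
\T=\sum_i\omega_i\alpha^1\otimes\cdots\otimes\alpha^4,\qquad\T'=\sum_i\omega_i\hat Q^{13}\otimes\hat Q^{24},\qquad\T''=\sum_i\omega_i\hat Q^{14}\otimes\hat Q^{23}.
\]
In $(13|24)$, $\T-\T'$ has norm at most $2\theta$ by Lemma \ref{local}(a). In the same flattening, $\T''$ is the bilinear form $\sum_i\omega_i\langle\hat Q^{14\top}U,U'^\top\hat Q^{23}\rangle$ in matrices $U,U'$. Its norm is at most $2\theta^2$, by Cauchy--Schwarz and Lemma \ref{local}(b). In $(1|234)$, $\T$ has norm at most $\sqrt\nu$, and $\T',\T''$ have norm at most $\sqrt2\theta$ as before. The other two flattenings are symmetric to these.

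So (G3) applies to $\T-\T'-\T''$. The means of $\T'(\cdot,\cdot,g,g)$ and $\T''(\cdot,\cdot,g,g)$ have norm at most $2\theta^2$ by Lemma \ref{local}(b). This gives \eqref{s2}.

\emph{Proof of \eqref{s3}.} The matrix $(\langle M_lg,M_{l'}g\rangle)_{l,l'}$ has mean $I$. Two of its flattenings are given by $M\mapsto(M^\top M_{l'})_{l'}$, of norm at most $\sqrt2\theta$. The other two are the bilinear forms
\[
\sum_{l,l'}\langle M_lv_l,M_{l'}v'_{l'}\rangle,\qquad\sum_{l,l'}\langle M_lv'_{l'},M_{l'}v_l\rangle .
\]
Both have norm at most $2\theta^2$, by Cauchy--Schwarz and Lemma \ref{local}(b).

\emph{Proof of \eqref{s4}.} Let $V$ have columns $\Phi(M_l)x_0$. Since $\Phi(M)x_0=A^*(A_iMA_i^\top A_ix_0)_i$, we have $\|V\|\le B$. The second flatness condition gives $\|A_iV\|_F^2\le8B^2\nu$.

One flattening is $t\mapsto(M_l^\top Vt)_l$, of norm at most $\sqrt2\theta B$. The other is $M'\mapsto M'^\top V$. Write $M'=\Phi(U)$ with $U\in\mathcal M$, so that $\langle U,\Phi U\rangle\le\theta^{-2}$. Then
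\[
\|M'^\top V\|_F^2\le\sum_i\omega_i\|A_iUA_i^\top\|_F^2\,\|A_iV\|_F^2\le8B^2\theta^4 .\qedhere
\]
\end{proof}

Since $\|M_h\|_F^2=\langle h,M_hg\rangle$, \eqref{s3} gives
\begin{equation}\label{Mh}
\|M_h\|_F\le(1+\tO(\theta))|h|,\qquad|g|^2=(1+\tO(\theta))N .
\end{equation}
Let $c=Ax_0$, and define
\begin{equation}\label{xi0}
\xi_i^0=1-\langle c_i,\gamma_i\rangle+\tfrac12\langle c_ic_i^\top-I,\ \gamma_i\gamma_i^\top-I\rangle,\qquad H(g)=\tfrac12\sum_i\omega_i(|\gamma_i|^2-d)P_i .
\end{equation}
These weights satisfy $\E[\xi_i^0f(\gamma_i)]=f(-c_i)$ for every polynomial $f$ of degree at most two. They thus imitate a point mass at $a_i^*x=0$, in the spirit of the null vector method \cite{CFL}.

\begin{lemma}\label{curv}
The following hold whp.
\begin{enumerate}
\item[(a)] $\sum_i\omega_i\xi_i^0|A_ih|^2\ge\delta|h|^2/(20B^2)$ for all $h\perp\F g$.
\item[(b)] As a Hermitian matrix on $\F^n$, $H$ has a simple top eigenvalue $1+\tO(\theta)$. Its other eigenvalues have modulus at most $1-\delta/2$.
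\item[(c)] $\delta-\langle h,Jg\rangle^2/N-\tO(\theta)\le\sum_i\omega_i\langle\gamma_i,A_ih\rangle^2\le5$ for all unit vectors $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $|h|=1$, $w=Ah$, $M=M_h$ and $\mu_i=A_iMA_i^\top$. We expand in the coordinates of $\R^d$ and apply \eqref{s1}--\eqref{s2} a bounded number of times. The local sequences are rows of $A_i$ multiplied by deterministic coefficients. This gives
\begin{align}
\sum_i\omega_i\xi_i^0|w_i|^2&=\sum_i\omega_i|w_i-\mu_ic_i|^2-\langle M,\Phi M\rangle+\tO(\theta),\label{e1}\\
\langle h,Hh\rangle&=\langle M,\Phi M\rangle+\tO(\theta),\label{e2}\\
\sum_i\omega_i\langle\gamma_i,w_i\rangle^2&=1+\sum_i\omega_i\big((\tr\mu_i)^2+\tr(\mu_i^2)\big)+\tO(\theta).\label{e3}
\end{align}
Note that $\langle M,I\rangle=\langle h,g\rangle$ and $\langle M,J\rangle=\langle h,Jg\rangle$. So $h\perp\F g$ implies $\langle M,\Phi M\rangle\le(1-\delta)\|M\|_F^2$.

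(a) Let $R=\|(w_i-\mu_ic_i)_i\|_\omega$. Applying $A^*$ gives $R\ge|h-\Phi(M)x_0|$. By \eqref{s4},
\[
\langle Mg,\,h-\Phi(M)x_0\rangle=(1+\tO(\theta))\|M\|_F^2 .
\]
With \eqref{s3}, this gives $\|M\|_F\le(1+\tO(\theta))R$. Hence $1=|h|\le R+B\|M\|_F\le3BR$. So \eqref{e1} is at least $\delta R^2/2-\tO(\theta)\ge\delta/(20B^2)$.

(b) By \eqref{e2} and \eqref{Mh}, $\langle h,Hh\rangle$ lies in $[0,1]$ up to an error $\tO(\theta)$. For $h\perp\F g$, it is at most $1-\delta+\tO(\theta)$. For $h=g/|g|$, it is at least $|g|^2/N-\tO(\theta)$. The min-max principle gives the claim.

(c) The upper bound follows from $\sum_i\omega_i|\gamma_i|^2|w_i|^2=d+2\langle h,Hh\rangle$. Let $M^-$ be the antisymmetric part of $M$. The last sum in \eqref{e3} is at least
\[
-\langle M^-,\Phi M^-\rangle\ge-(1-\delta)\|M\|_F^2-\langle h,Jg\rangle^2/N .
\]
Now use \eqref{Mh}.
\end{proof}

\subsection{Proof of Lemma \ref{init} and Theorem \ref{rwf}}
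There is no independent measurement to leave out. Instead we show that the power iterates are Lipschitz functions of the signal, and we use higher-order concentration as in \cite{AW}.

\begin{lemma}\label{wick}
Let $f:\R^N\to\R^N$ be odd and Lipschitz, and put $\Gamma=\E[f(g)g^\top]$. Then $H(g)f(g)=\Phi(\Gamma)g+r(g)$, where $\|\langle v,r\rangle\|_{L^p}\lesssim\sqrt\nu\operatorname{Lip}(f)$ for every fixed unit vector $v$.
\end{lemma}
\begin{proof}
Assume $\operatorname{Lip}(f)=1$, and let $\zeta=(g,f(g))$. Consider the cubic form
\[
F(z,z')=\tfrac12\sum_i\omega_i|A_iz|^2\langle A_iv,A_iz'\rangle .
\]
Direct computation gives $\langle\E\nabla F(\zeta),\zeta\rangle=\frac d2\langle v,f(g)\rangle+\langle v,\Phi(\Gamma)g\rangle$. Hence $\langle v,r\rangle=R(\zeta)$, where $R=F-\langle\E\nabla F(\zeta),\cdot\rangle$.

The means of $R(\zeta)$ and $\nabla^2R(\zeta)$ vanish by oddness. The mean of $\nabla R(\zeta)$ vanishes by construction. Since $\zeta$ is a $\sqrt2$-Lipschitz function of $g$, three applications of (G2) give $\|R(\zeta)\|_{L^p}\le Cp^{3/2}\|\nabla^3F\|_F$. Finally, $\|\nabla^3F\|_F\le C\sqrt\nu$ by the last bound in Lemma \ref{local}(a).
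\end{proof}

\begin{proof}[Proof of Lemma \ref{init}]
We have $Y=dI+2H$. Let $T=\lceil p/\delta\rceil$ and $v_t(g)=H(g)^tg$. Define the symmetric sets
\[
\mathcal G_t=\big\{g:\ \|H(g)\|\le1+1/T,\ \|Ag\|_\infty\le p,\ \|Av_k(g)\|_\infty\le2p\text{ for all }k\le t\big\}.
\]
By Lemma \ref{curv}(b), $g\in\mathcal G_0$ whp. For $g,g'\in\mathcal G_t$ and $k<t$,
\[
|(H(g)-H(g'))v_k(g')|\le\big\|\big(\tfrac12(|A_ig|^2-|A_ig'|^2)A_iv_k(g')\big)_i\big\|_\omega\le2p^2|g-g'| .
\]
For $t\le T$, it follows that $v_t$ is Lipschitz on $\mathcal G_t$ with constant $e(1+2Tp^2)\lesssim1$. Extend it to $\R^N$ by Kirszbraun's theorem, and let $f_t$ be the odd part of the extension. Then $f_t=v_t$ on $\mathcal G_t$. We take $f_0(g)=g$.

Let $\Gamma_t$ and $r_t$ be given by Lemma \ref{wick} for $f_t$. There is one number $\eta$, with $\sqrt\nu\le\eta\lesssim\sqrt\nu$, that bounds $\|\langle v,r_t\rangle\|_{L^p}$ for all unit $v$ and all $t\le T$. We prove by induction that
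\[
\|\Gamma_t-I\|\le2t\eta,\qquad\mathbb P(\mathcal G_0\setminus\mathcal G_t)\le t\,m^{-50}.
\]
Suppose this holds at some $t<T$. On $\mathcal G_t$,
\[
v_{t+1}-g=\Phi(\Gamma_t-I)g+r_t .
\]
Since $\Phi$ contracts the operator norm, $A_i$ applied to the right side has $L^p$ norm at most $C\sqrt p\,T\eta$. Thus, on $\mathcal G_t$ and outside an event of probability $m^{-50}$,
\begin{equation}\label{entry}
\|A(v_{t+1}-g)\|_\infty\le C\sqrt p\,T\eta\lesssim\sqrt\nu .
\end{equation}
This gives the probability bound at $t+1$.

Next, $f_{t+1}=Hf_t$ on $\mathcal G_{t+1}$, whose complement has probability at most $m^{-48}$. The variable $|f_{t+1}-Hf_t||g|$ has $L^2$ norm at most $m^5$. Therefore
\[
\|\Gamma_{t+1}-\Phi(\Gamma_t)\|\le\|\E[r_tg^\top]\|+m^{-19}\le2\eta .
\]
This completes the induction.

Let $\lambda$ be the top eigenvalue of $H$, and let $\hat g$ be the projection of $g$ onto its eigenspace. By Lemma \ref{curv}(b), $\lambda^T=1+\tO(\theta)$ and $|v_T-\lambda^T\hat g|\le m^{-10}$. With \eqref{entry}, this gives $\|A(\hat g-g)\|_\infty\lesssim\theta$. In particular, $|\hat g-g|\lesssim\theta\sqrt n$. Hence $z_0=|g|\hat g/|\hat g|=(1+\tO(\theta))\hat g$ satisfies the same entrywise bound.
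\end{proof}

\begin{proof}[Proof of Theorem \ref{rwf}]
The algorithm commutes with a global phase, so take $z_0$ as in Lemma \ref{init}. Then $x$ and all $z_t$ lie in $(Jz_0)^\perp$. For a unit vector $h$ in this subspace, $|\langle h,Jx\rangle|\le|x-z_0|\lesssim\theta\sqrt n$. By Lemma \ref{curv}(c), the operator
\[
S_t=\mathcal P_0\sum_i\omega_iW_i^tA_i^\top\gamma_i\gamma_i^\top A_i
\]
has spectrum in $[\delta/2,10]$ on the subspace.

Each $\gamma_i$ lies in its clipping disc. So $r_i(x)=0$, and $|\hat u_i(z)-\gamma_i|\le2\tau$ for all $z$. As a function of $A_iz$, the residual $r_i$ has gradient $2\hat u_i$. Put $h_t=z_t-x$. Then $r_i(z_t)=2\langle\bar u_i,A_ih_t\rangle$, where $\bar u_i$ is the average of $\hat u_i$ along the segment from $x$ to $z_t$. Since $|\gamma_i|\le p$,
\[
\|\hat u_i\bar u_i^\top-\gamma_i\gamma_i^\top\|\le8\tau p=0.08\,\delta .
\]
The same bound holds for $\big||\hat u_i|^2-y_i\big|$. Therefore
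\[
|h_{t+1}|\le\big|(I-S_t/10)h_t\big|+0.016\,\delta|h_t|\le(1-\delta/30)|h_t| .
\]
Finally, $|h_0|\le\tau\sqrt n\le|x|$.
\end{proof}

\subsection{Proof of Theorem \ref{smooth}}
The weights $\xi^0$ have the required curvature. We must change them slightly, in every entry, so that $\Omega x=0$ holds exactly. The golfing scheme \cite{Gross} makes such corrections with fresh measurements. Here the fresh randomness will be split off from the signal.

For a random array $s$, write $[s]=\max_i\|s_i\|_{L^p}$. Products of arrays are taken entrywise. For a tensor $\T$ of order $k$, let $\mathcal H_k(\T)$ be the projection of $\langle\T,g^{\otimes k}\rangle$ onto the $k$th Wiener chaos. Its $L^2$ norm is at most $\sqrt{k!}\,\|\T\|_F$. Let $\T^D$ denote $\T$ with the matrix $D^\top$ applied in the last slot.

\begin{lemma}\label{absorb}
Let $k\in\{2,3\}$ and let $\alpha^1,\dots,\alpha^k$ be local. For deterministic $b_i\in\R^d$ and $D\in\R^{N\times N}$, put $\psi_i=b_i\,\mathcal H_k((\alpha_i^1\otimes\cdots\otimes\alpha_i^k)^D)$. There is an array $s$, bilinear in $(b,D)$ and of degree at most $k$ in $g$, such that
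\[
A^*s=A^*\psi,\qquad[s]\lesssim\theta\|b\|_\infty\|D\| .
\]
\end{lemma}
\begin{proof}
Assume $\|b\|_\infty=\|D\|=1$. Split $Q_i=\alpha_i^1\otimes\alpha_i^2$ into $\hat Q_i$ and $Q_i-\hat Q_i$, and write $\psi=\psi'+\psi''$ accordingly. Put $s=\psi'+AA^*\psi''$.

By Lemma \ref{local}(c), $\|\psi'_i\|_{L^2}\le\sqrt6\theta$. Next, $(AA^*\psi'')_i=\sum_j\omega_jA_iA_j^\top\psi_j''$. Apply Lemma \ref{local}(a) with $t_j=A_iA_j^\top b_j$, tensored with $\alpha_j^3$ if $k=3$. Since $\|t\|_\omega^2\le\sum_j\omega_j|G_{ij}|^2=1$, this term also has $L^2$ norm at most $\sqrt6\theta$. Now use (G1).
\end{proof}

The next lemma represents a deterministic target by weights.

\begin{lemma}\label{step}
Let $v\in\R^N$ and $s\in(\R^d)^m$ be deterministic. Put $c=Av$ and $\beta=1+\|c\|_\infty$. There are a scalar array $\rho$ and an array $s'$, linear in $s$ and polynomial of degree at most $4$ in $(v,g)$, such that
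\[
A^*\big(\rho\,A(v+g)\big)=A^*s+A^*s'-\frac{\langle s,Jc\rangle_\omega}{N}Jg,
\]
with $[\rho]\lesssim\beta\|s\|_\infty$ and $[s']\lesssim\theta\beta^2\|s\|_\infty$.
\end{lemma}
\begin{proof}
Consider the antisymmetric matrix
\[
S=\tfrac12\sum_i\omega_iA_i^\top(c_is_i^\top-s_ic_i^\top)A_i .
\]
It has norm at most $\beta\|s\|_\infty$. Its projection onto $\operatorname{span}(I,J)$ is $S_0=-\langle s,Jc\rangle_\omega J/N$. Put $D=-\sum_{k\ge0}\Phi^k(S-S_0)$. By Lemma \ref{phi}, the $k$th term has operator norm at most $2\|S\|\min(1,\sqrt N(1-\delta)^k)$. So $D$ is antisymmetric, $\|D\|\lesssim\beta\|s\|_\infty$, and $S+D-\Phi(D)=S_0$. Define
\[
\rho_i=\langle s_i,\gamma_i\rangle-\tfrac12\langle c_is_i^\top,\gamma_i\gamma_i^\top-I\rangle+\langle\gamma_i,A_iDg\rangle .
\]
Each term is centered. Wick's formula gives
\[
\E[\rho_i(c_i+\gamma_i)]=s_i,\qquad\E[\rho_i(c_i+\gamma_i)g^\top]=\tfrac12(c_is_i^\top-s_ic_i^\top)A_i+A_iD-A_iDP_i .
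\]
Hence the components of $A^*(\rho(c+\gamma))$ in the chaoses of order $0$ and $1$ are $A^*s$ and $(S+D-\Phi(D))g=S_0g$.

The components of $\rho(c+\gamma)$ of order $2$ and $3$ are sums of boundedly many arrays as in Lemma \ref{absorb}. In each of them, the local vectors are rows of $A_i$ and the matrix is $I$ or $D$. That lemma supplies $s'$.
\end{proof}

Our targets depend on $g$. We reduce to deterministic ones by inverting a small amount of Gaussian smoothing. From now on, $u=Ax$ with $x=x_0+g$.

\begin{lemma}\label{golf}
Let $s(g)\in(\R^d)^m$ be a polynomial of degree at most $3$. There are random arrays $\rho$ and $s'$ such that
\[
A^*s-A^*(\rho u)-A^*s'\in\R Jx,\qquad[\rho]\lesssim[s],\qquad[s']\le m^{-10}[s].
\]
\end{lemma}
\begin{proof}
Let $k_0=\lceil10\log_2m\rceil$ and $q=6k_0+3$. We prove the assertion for every polynomial $s$ of degree at most $q$, with the weaker bound $[s']\le[s]/2$ and with $\deg s'\le\deg s+6$. The implied constants will not depend on $s$. Applying this $k_0$ times and summing the arrays $\rho$ proves the lemma.

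Put $\sigma=1/q$ and $r=\sqrt{1-\sigma^2}$. Write $g=rg'+\sigma g''$ with independent standard Gaussian vectors $g',g''$. Let $U_t$ multiply the $k$th chaos by $t^k$, and put $\tilde s=U_{1/r}s$. Then $\E[\tilde s(g')\mid g]=s(g)$.

The map $t\mapsto U_ts_i$ is an $L^p$-valued polynomial of degree at most $q$, bounded by $[s]$ on $[-1,1]$. Chebyshev's growth inequality, used as in \cite{EI}, gives
\[
[\tilde s]\le\Big(\frac{1+\sigma}{r}\Big)^q[s]\le3[s].
\]

Condition on $g'$. Then $\tilde s=\tilde s(g')$ and $v=(x_0+rg')/\sigma$ are fixed, and $x=\sigma(v+g'')$. With $c=Av$, define
\[
b=-\frac{\langle\tilde s,Jc\rangle_\omega}{N+\E|v|^2},\qquad\zeta=\frac{|v|^2-\E|v|^2}{N},
\]
where the expectations are unconditional. Apply Lemma \ref{step} to the target $\tilde s+bJc$, with noise $g''$, and call the resulting arrays $\rho^\circ,s^\circ$. Since $-\langle\tilde s+bJc,Jc\rangle_\omega/N=b(1-\zeta)$, we get
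\[
A^*(\rho^\circ u/\sigma)=A^*\tilde s+A^*(s^\circ+b\zeta Jc)+b(1-\zeta)Jx/\sigma .
\]
Now take the conditional expectation given $g$, which leaves $u$ and $x$ unchanged. The required identity holds with
\[
\rho=\E[\rho^\circ/\sigma\mid g],\qquad s'=-\E[s^\circ+b\zeta Jc\mid g].
\]
This conditional expectation does not increase degrees or $L^p$ norms. In particular, $\deg s'\le\deg s+6$.

It remains to bound the norms. Let $\beta=1+\|c\|_\infty$. Then $|b|\le\beta\|\tilde s\|_\infty$, so Lemma \ref{step} gives
\[
[\rho]\lesssim\big\|\beta^3\|\tilde s\|_\infty\big\|_{L^p},\qquad[s']\lesssim\big\|(\theta\beta^4+|\zeta|\beta^2)\|\tilde s\|_\infty\big\|_{L^p}.
\]
By (G1), $\|\tilde s\|_\infty$ has $L^{p+1/q}$ norm at most $2m^{1/p}[\tilde s]\le12[s]$. The complementary H\"older exponent is $p(pq+1)\lesssim1$. In $L^k$ with $k\lesssim1$, the norm of $\beta$ is $\lesssim1$ and the norm of $\zeta$ is $\lesssim n^{-1/2}\le\nu$. Here we used $\|Ax_0\|_\infty\le B$, which also gives $|x_0|\le B\sqrt n$. Thus $[\rho]\lesssim[s]$ and $[s']\le\tO(\theta)[s]\le[s]/2$.
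\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
Let $\mathcal P$ be the orthogonal projection onto $(Jx)^\perp$. Every vector $A^*(\rho u)$ lies in this subspace, because $\langle u_i,Ju_i\rangle=0$.

First apply Lemma \ref{golf} to the $N$ constant targets $A\mathbf e_k$. Whp this gives arrays $\rho^k$ with $\|\rho^k\|_\infty\lesssim1$ and $|A^*(\rho^ku)-\mathcal P\mathbf e_k|\le m^{-9}$. On $(Jx)^\perp$, the map $v\mapsto A^*(\sum_kv_k\rho^ku)$ is then within $1/2$ of the identity. Hence
\begin{equation}\label{onto}
\text{every }v\perp Jx\text{ equals }A^*(\rho'u)\text{ for some }\rho'\text{ with }\|\rho'\|_\infty\lesssim\sqrt N|v| .
\end{equation}

By the reproducing property of \eqref{xi0}, $\xi_i^0u_i$ has components only in the chaoses of order $2$ and $3$. Lemma \ref{absorb} gives $A^*(\xi^0u)=A^*s$ with $[s]\lesssim\theta$. Apply Lemma \ref{golf} to this $s$. Whp, $\|\rho\|_\infty\lesssim\theta$, and $A^*((\xi^0-\rho)u)=\mathcal PA^*s'$ has norm at most $m^{-9}$. Remove this remainder using \eqref{onto}. We obtain weights $\xi$ with
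\[
\Omega x=A^*(\xi u)=0,\qquad\|\xi-\xi^0\|_\infty\lesssim\theta,\qquad\|\xi\|_\infty\lesssim1 .
\]
By \eqref{tight} and Lemma \ref{curv}(a), $\Omega\succeq\delta/(40B^2)$ on a subspace of $\F$-codimension one. So at most one eigenvalue is below this value. That eigenvalue is $0$, with eigenvector $x$. This proves \eqref{cert}.

Finally, let $X$ be as in the last assertion, and let $X_\perp$ be its compression to $(\F x)^\perp$. By \eqref{tight} and \eqref{cert},
\[
\big|\tr X-|x|^2\big|\le\eta|x|^2,\qquad\frac{\delta}{40B^2}\tr X_\perp\le\tr\big(\Omega(X-xx^*)\big)\le\|\xi\|_\infty\,\eta|x|^2 .
\]
Since $X\succeq0$, its off-diagonal block has squared norm at most $\tr X\cdot\tr X_\perp$. These three bounds give $\|X-xx^*\|_F\lesssim\sqrt\eta\,|x|^2$. The case $\eta=0$ is uniqueness.
\end{proof}

\subsection{Proof of Theorem \ref{conv}}
Discard the vectors with zero weight. For any array $s$ and $z=A^*s$, we have $\|Az-s\|_\omega^2=\|s\|_\omega^2-|z|^2$. We use this identity to build a near-ambiguity from each gap.

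\emph{The gap $\delta_1$.} Suppose $\delta_1\le1/8$. Cheeger's inequality for reversible chains \cite{LP} gives a nonempty set $\mathcal I$ with $\sum_{i\in\mathcal I}\omega_i\le n/2$ and
\[
\sum_{i\in\mathcal I,\ j\notin\mathcal I}\omega_i\omega_j|G_{ij}|^2\le\sqrt{2\delta_1}\sum_{i\in\mathcal I}\omega_i .
\]
Put $F=\sum_{i\in\mathcal I}\omega_iP_i$. Then $\tr(F-F^2)\le\sqrt{2\delta_1}\tr F$ and $\tr((I-F)^2)\ge\tr(F^2)\ge\frac12\tr F$. Let $s$ be $\gamma$ with its sign reversed on $\mathcal I$, so that $z=g-2Fg$. Since $z^*g$ is real,
\[
\big\||Az|-|\gamma|\big\|_\omega^2\le4\langle g,(F-F^2)g\rangle,\qquad\dist(z,g)=2\min(|Fg|,|g-Fg|).
\]
For nonzero $Q\succeq0$, the Chernoff bound gives $\mathbb P(\langle g,Qg\rangle\le t\tr Q)\le\sqrt{et}$. Combine this with Markov's inequality. With probability above $1/2$, the ratio of the measurement error to $\dist(z,g)^2$ is at most $C\sqrt{\delta_1}$. Hence $\delta_1\ge\kappa^2/C$. This bound is trivial if $\delta_1>1/8$.

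\emph{The gap $\delta_2$, for $\F=\C$.} Choose $t\in\C^m$ with $\|t\|_\omega^2=n$ such that the complex matrix $V=\sum_i\omega_it_ia_ia_i^\top$ satisfies $\|V\|_F^2=(1-\delta_2)n$. Let $b=\sum_i\omega_i|t_i|/n\le1$. Then
\[
(1-\delta_2)n\le\sum_{i,j}\omega_i\omega_j|t_i||t_j||G_{ij}|^2\le n-\delta_1n(1-b^2).
\]
It follows that $\big\||t|-1\big\|_\omega^2=2n(1-b)\le2n\delta_2/\delta_1$.

Take $s_i=t_i\bar\gamma_i$, so that $z=V\bar g$ and $\E\|Az-s\|_\omega^2=2\delta_2n$. Therefore
\[
\E\big\||Az|-|\gamma|\big\|_\omega^2\le4\delta_2n+8n\delta_2/\delta_1\le12n\delta_2/\delta_1 .
\]
On the other hand, $\E|g^*V\bar g|^2\le8n$. For large $n$, this gives $\dist(z,g)^2\ge|g|^2-2|g^*z|\ge n$ with probability at least $0.9$. Markov's inequality now yields $\kappa\le120\,\delta_2/\delta_1$. Hence $\delta_2\ge\kappa^3/C$, which completes the proof. \qed

\end{document}
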